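# Matrix lifting matches vector lifting for the graph partition problem on random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the asymptotic gap of the standard semidefinite programming relaxations of the graph partition problem on Erdős–Rényi and planted partition graphs. We consider $k\gg\log n$ parts of comparable, possibly unequal, sizes. The mean part size $s$ and the degree parameter $d$ are powers of $n$ with $s\gg\sqrt d$. A planted signal, if present, is at most of the order of the noise, and certain borderline exponents are excluded.

In this setting, Sotirov's matrix lifting relaxation of order $n$ has the same gap, up to $o(n\sqrt d)$, as the vector lifting relaxation of order $kn$. This remains true when the latter is strengthened by the independent set inequalities and by all valid inequalities on a bounded number of vertices. On Erdős–Rényi graphs the common gap is $(\vartheta/2+o(1))n\sqrt d$. Here $\vartheta=2$ for $k$ below $\sqrt n$. For $k$ above $\sqrt n$, it is a step function of $\log s/\log d$ with values $\frac12,\ 1,\ \frac{1+\sqrt7}3,\ \sqrt2,\dots$. For planted graphs with finitely many size classes we obtain the gap and a sharp threshold for tightness, both common to all these relaxations.

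**Keywords:** graph partition, matrix lifting, vector lifting, semidefinite programming, random graphs, nonbacktracking walks

## 1 Introduction

An instance of the graph partition problem (GPP) is a graph $G=(V,E)$ on $n$ vertices together with integers $m_1\ge\dots\ge m_k$ that sum to $n$. One seeks a partition of $V$ into parts of these sizes that cuts as few edges as possible. Let $A$ be the adjacency matrix, let $X\in\{0,1\}^{n\times k}$ be the incidence matrix of a partition, and call $Y=XX^{\mathrm T}$ its *partition matrix*. The number of cut edges is $|E|-\frac12\langle A,Y\rangle$. We write OPT for its minimum.

There are two standard ways to obtain a semidefinite programming (SDP) bound. Vector lifting, used by Wolkowicz and Zhao [21], linearizes $\operatorname{vec}(X)\operatorname{vec}(X)^{\mathrm T}$ and has order $kn$. Matrix lifting linearizes $XX^{\mathrm T}$ and has order $n$. It was used by Frieze and Jerrum [9] for max-$k$-cut, by Karisch and Rendl [14] for equal sizes, and by Sotirov [18] for arbitrary sizes.

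Sotirov's relaxation sees the sizes only through $k$ and $\sum_a m_a^2$. She proved that vector lifting dominates it, and that the two are equivalent for equal sizes. For unequal sizes her experiments on random graphs gave bounds that are close and sometimes equal, and triangle and independent set inequalities helped only modestly. This raises two questions. Is the cheap relaxation really as strong as the expensive one on such graphs? And how far are they from the optimum?

Previous work on random graphs mostly concerns few parts, or unspecified constants. Coja-Oghlan, Moore and Sanwalani [8] estimated the Frieze–Jerrum bound, and Montanari and Sen [15] found the leading constant for bisection. For planted partitions, sharp thresholds for tightness were proved by Hajek, Wu and Xu [12] and by Perry and Wein [16] for fixed $k$. Agarwal, Bandeira, Koiliaris and Kolla [1] treated $k=o(\log n)$ equal parts, and Guo, Fang and Lu [10] recently studied equal parts in the window $k\asymp\log n$.

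For $k\gg\log n$, the conditions for tightness in [1, 6, 13] involve constants that are not sharp. Hajek, Wu and Xu [13] showed that in this range the SDP needs a much stronger signal than the integer program does. Chin, Mossel, Sohn and Wein [7] showed that for $k\gg\sqrt n$ other efficient algorithms can recover planted parts below the Kesten–Stigum bound.

### Main results and outline

We answer both questions asymptotically, under the assumptions (A1) and (A2) of Section 2.2. These require comparable part sizes, $k\gg\log n$, and a planted signal at most of the order of the noise. They also require that $s=n/k$ and $d=nq(1-q)$ are powers of $n$, with $s\gg\sqrt d$, away from certain borderline exponents. Here $q$ is the edge probability between parts.

Theorem 1 states that matrix lifting and strengthened vector lifting then have the same gap up to $o(n\sqrt d)$. When the sizes fall into finitely many classes, Theorem 2 identifies this gap and the threshold at which it vanishes.

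On an Erdős–Rényi graph the gap is $(\vartheta/2+o(1))n\sqrt d$, with $\vartheta$ as in the following table. In the table, $\ll$ means smaller by a power of $n$.

| number of parts | part size | $\vartheta$ |
|---|---|---|
| $k\gg\sqrt n$ | $d^{1/2}\ll s\ll d$ | $1/2$ |
| $k\gg\sqrt n$ | $d\ll s\ll d^{3/2}$ | $1$ |
| $k\gg\sqrt n$ | $d^{3/2}\ll s\ll d^2$ | $(1+\sqrt7)/3$ |
| $k\gg\sqrt n$ | $d^{j}\ll s\ll d^{j+1/2}$ | $2\cos\frac{\pi}{j+2}$ |
| $k\ll\sqrt n$ | $s\gg\sqrt n$ | $2$ |

Theorem 10 gives all the steps. It also shows that the same number $\vartheta$ is the threshold for tightness on planted equipartitions, on a scale where the Kesten–Stigum value is $1$. Theorem 11 gives closed formulas for unequal parts when $k\ll\sqrt n$. To our knowledge, the equivalence for unequal sizes, these formulas and the staircase are new.

Section 2 states the main theorems and Section 3 contains the random matrix estimates. Section 4 bounds the gap of matrix lifting from above, and Section 5 bounds the gap of vector lifting from below. Sections 6 and 7 evaluate the limit.

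Several of our tools come from earlier work. Dual certificates and perturbations of the planted solution are standard; see [1, 12, 13]. Nonbacktracking polynomials were used to construct SDP solutions by Banks, Kleinberg and Moore [2] and by Banks, Mohanty and Raghavendra [3]. The constant $1/2$ appears in [2] for the Lovász theta function. Potechin and Xu [17] use Chebyshev expansions for the theta function of dense random graphs. The extremal problem in Section 6, without its sign condition on the coefficients, goes back to Chebyshev [19, §7.72].

### Notation

We write $\mathbf 1$ and $J$ for the all-ones vector and matrix, and $\langle M,M'\rangle=\operatorname{tr}M^{\mathrm T}M'$. The norms $\|M\|$, $\|M\|_{\max}$ and $\|M\|_1$ are the operator norm, the largest absolute entry and the sum of the absolute entries. The symbol $\succeq$ denotes the semidefinite order, and $\ge$ between matrices is entrywise. The entrywise $g$th power is $M^{\circ g}$, and $[\,\cdot\,]$ is the indicator of a condition.

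Limits are taken as $n\to\infty$. "With high probability" (whp) means with probability tending to one. Error terms are uniform over vertices, parts and feasible matrices.

## 2 SDP relaxations of the GPP on random graphs

### 2.1 The relaxations

For a set $\mathcal R$ of matrices with unit diagonal that contains all partition matrices, put
$$\operatorname{gap}(\mathcal R)=\mathrm{OPT}-\Big(|E|-\tfrac12\sup_{Y\in\mathcal R}\langle A,Y\rangle\Big)\ge0 .$$
The matrix lifting relaxation of [18] is
$$\mathcal M=\Big\{Y:\ \operatorname{diag}(Y)=\mathbf 1,\ \ \langle J,Y\rangle=\sum_a m_a^2,\ \ kY-J\succeq0,\ \ Y\ge0\Big\}.$$

For vector lifting, consider symmetric matrices $\mathbf Y$ of order $1+kn$, with a row and column indexed by $0$ and blocks $Y^{(aa')}$ of order $n$. We require
$$\mathbf Y\succeq0,\quad \mathbf Y\ge0,\quad \mathbf Y_{00}=1,\quad \operatorname{diag}(Y^{(aa')})=0\ \ (a\ne a'),\quad
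\begin{pmatrix}-m&I_k\otimes\mathbf 1_n^{\mathrm T}\\-\mathbf 1_n&\mathbf 1_k^{\mathrm T}\otimes I_n\end{pmatrix}\mathbf Y=0.\tag{1}$$
Let $\mathcal V$ be the set of the resulting matrices $Y=\sum_aY^{(aa)}$. This is the Wolkowicz–Zhao relaxation with nonnegativity constraints, and $\mathcal V\subseteq\mathcal M$; see [18, Theorems 3 and 7].

Fix an integer $t\ge3$. Let $\mathcal V^+$ consist of those $Y\in\mathcal V$ that satisfy:

- every linear inequality that is valid for partition matrices and involves at most $t$ vertices, which includes the triangle inequalities;
- the independent set inequalities $\sum_{u<v,\ u,v\in T}Y_{uv}\ge1$ for all $T$ with $|T|=k+1$.

The bounds from $\mathcal M$ and $\mathcal V$ are not close on every graph. Let $G$ be the disjoint union of $K_5,K_2,K_2$ and let $m=(4,4,1)$. Since $25+4+4=16+16+1$, the relaxation $\mathcal M$ gives the bound $0$. Matrices in $\mathcal V$ have row sums at most $4$, so $\mathcal V$ gives a positive bound.

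### 2.2 The random graphs

Fix a partition $S_1,\dots,S_k$ with $|S_a|=m_a$ and partition matrix $Y_0$. Edges appear independently, with probability $p$ inside parts and probability $q\le p$ between parts. The case $p=q$ is the Erdős–Rényi graph. Put
$$s=\frac nk,\qquad d=nq(1-q),\qquad \sigma_a=\frac{(p-q)m_a}{\sqrt d}.$$
Throughout the paper we assume the following.

**(A1)** $m_1=O(m_k)$, $\ k/\log n\to\infty$, $\ \sigma_1=O(1)$, and $q$ is bounded away from $1$.

**(A2)** $s=n^{\alpha+o(1)}$ and $d=n^{\beta+o(1)}$ for constants with $0<\beta<2\alpha$. Either $\alpha>\frac12$, or $\alpha<\frac12$ and $2\alpha/\beta$ is not an integer.

For $\beta>2\alpha$ all gaps are trivially $O(ns)=o(n\sqrt d)$. We define the *depth*
$$\ell=\infty\ \text{ if }\alpha>\tfrac12,\qquad \ell=\lfloor2\alpha/\beta\rfloor\ \text{ if }\alpha<\tfrac12.$$

A *class structure* divides the parts into a fixed number $r$ of classes, so that the union $V_i$ of the parts in class $i$ has $(\pi_i+o(1))n$ vertices for constants $\pi_i>0$. We write $i(a)$ for the class of part $a$.

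### 2.3 The limit program and the main theorems

We use the Fock space model of a semicircular element; see [20]. Take the Hilbert space with orthonormal basis $\delta_w$, indexed by the words $w=i_0\dots i_j$ over $\{1,\dots,r\}$, $j\ge0$. We write $|w|=j$, and $\bar w$ for the reversed word. Let $e_i$ be the projection onto the words that begin with $i$, and define
$$c\,\delta_w=\sum_i\sqrt{\pi_i}\,\delta_{iw},\qquad h=c+c^*,\qquad \Omega=\sum_i\sqrt{\pi_i}\,\delta_i,\qquad\tau(z)=\langle\Omega,z\Omega\rangle .$$
Then $c^*e_ic=\pi_i\cdot1$. The operator $h$ is a standard semicircular element that is free from the family $(e_i)$. The state $\tau$ is a faithful trace on the $C^*$-algebra they generate.

Let $\mathcal A$ be the real algebra of polynomials in $h,e_1,\dots,e_r$. For $w=i_0\dots i_j$ put
$$b_w=\sum_{g=0}^{j}e_{i_0}c\,e_{i_1}\cdots c\,e_{i_g}\,c^*e_{i_{g+1}}\cdots c^*e_{i_j}.$$
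Directly from this formula, $b_i=e_i$, $\ b_{ii'}=e_ihe_{i'}$, $\ b_w^*=b_{\bar w}$ and $b_w\Omega=(\pi_{i_0}\cdots\pi_{i_j})^{1/2}\delta_w$. For $j\ge1$ we also have
$$e_i\,h\,b_w=b_{iw}+[i=i_1]\,\pi_{i_0}\,b_{i_1\dots i_j}.\tag{2}$$
Hence the $b_w$ form a basis of $\mathcal A$, orthogonal for the inner product $\tau(z^*z')$. We write $z=\sum_wz_wb_w$, so that $\tau(ze_i)=\pi_iz_i$. Since $\mathcal A\Omega$ is dense, a self-adjoint $z$ satisfies $z\succeq0$ if and only if $\tau(f^*zf)\ge0$ for all $f\in\mathcal A$.

Define the cone
$$\mathcal K_\ell=\{z\in\mathcal A:\ z\succeq0,\ \ z_w\ge0\text{ for all }w,\ \ z_w=0\text{ if }|w|>\ell\}.$$
For $\theta\in\mathbb R_+^r$, put $F_\theta(z)=\tau(zh)-\sum_i\pi_i\theta_iz_i$ and
$$\Phi_\ell(\theta)=\sup\{F_\theta(z):z\in\mathcal K_\ell,\ z_i\le1\ \forall i\},\qquad
\Lambda_\ell(\theta)=\sup\{F_\theta(z):z\in\mathcal K_\ell,\ \tau(z)=1\}.$$
Both are finite because $\|h\|\le2$. By scaling, $\Phi_\ell(\theta)>0$ exactly when $\Lambda_\ell(\theta)>0$.

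**Theorem 1.** *Under (A1) and (A2), whp $\ 0\le\operatorname{gap}(\mathcal M)-\operatorname{gap}(\mathcal V^+)=o(n\sqrt d)$.*

**Theorem 2.** *Assume (A1) and (A2), and suppose that there is a class structure with $\sigma_a=\theta_{i(a)}+o(1)$ for all $a$. Then whp the following hold for every $\mathcal R$ with $\mathcal V^+\subseteq\mathcal R\subseteq\mathcal M$.*

*(i) $\operatorname{gap}(\mathcal R)=\big(\frac12\Phi_\ell(\theta)+o(1)\big)n\sqrt d$. In particular, $\mathcal R$ is not tight if $\Lambda_\ell(\theta)>0$.*

*(ii) If $\Lambda_\ell(\theta)<0$, then $Y_0$ is the unique optimal solution over $\mathcal R$, and $\operatorname{gap}(\mathcal R)=0$.*

The proofs are completed at the end of Section 5.

## 3 Nonbacktracking walks

In Sections 3–5 we fix a class structure, and $E_i$ is the diagonal projection onto $V_i$. Define $\tilde H$ by
$$A=qJ+(p-q)Y_0+\sqrt d\,\tilde H.\tag{3}$$
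Let $H$ be the symmetric matrix with zero diagonal that agrees with $\tilde H$ between parts. Inside parts, its entries are fresh independent copies of $(\mathrm{Bernoulli}(q)-q)/\sqrt d$. Thus the entries of $H$ above the diagonal are i.i.d. and centered, have variance $1/n$, and are bounded by $d^{-1/2}$ in absolute value. For a symmetric matrix $M$ put
$$\varrho(M)=\max_{u,a}\Big|\sum_{v\in S_a}M_{uv}\Big|.$$

**Lemma 3.** *Whp the following hold.*

*(a) $\|\tilde H-H\|=o(1)$ and $\varrho(\tilde H)=o(1)$.*

*(b) $\sum_v|H_{uv}|=O(\sqrt d)$ and $\sum_{v\in V_i}H_{uv}^2=\pi_i+o(1)$ for all $u$ and $i$.*

*(c) The planted partition cuts $\mathrm{OPT}+o(n\sqrt d)$ edges.*

*Proof.* By (A1), $sp=O(d/k+\sqrt d)$. Therefore $\kappa:=\sqrt{sp\log n}+\log n=o(\sqrt d)$.

The matrix $\sqrt d(\tilde H-H)+pI$ is block diagonal, with independent bounded centered entries of variance $O(p)$. The matrix Bernstein inequality bounds its norm by $O(\kappa)$. The scalar Bernstein inequality gives $\sqrt d\,\varrho(\tilde H)=O(\kappa)$, as well as (b).

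Bernstein's inequality and a union bound over at most $n^n$ partition matrices $Y$ give $\sqrt d\,|\langle\tilde H,Y\rangle|=O(n\kappa)$ for all of them. Since $\langle J,Y-Y_0\rangle=0$ and $\langle Y_0,Y-Y_0\rangle\le0$, part (c) follows from (3). □

By (2), the monomials $e_{i_0}he_{i_1}\cdots he_{i_j}$ also form a basis of $\mathcal A$. Hence substituting $H$ for $h$ and $E_i$ for $e_i$ defines a $*$-homomorphism $z\mapsto z(H)$.

**Lemma 4.** *For each fixed $z\in\mathcal A$, whp $\|z(H)\|\le\|z\|+o(1)$. If $z\succeq0$, then whp $z(H)\succeq-o(1)I$.*

*Proof.* We use two published results.

The first is the sharp matrix concentration theorem of Brailovskaya and van Handel [5, Theorem 2.14], which builds on [4]. Let $P$ be a self-adjoint matrix of order $N$ that is a deterministic matrix plus a sum of independent centered matrices of norm at most $R$. Let $\sigma^2=\|\mathbb E(P-\mathbb EP)^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries. Let $P_{\rm free}$ be the operator whose entries form a semicircular family with the same mean and covariance. Then with probability at least $1-2Ne^{-x}$, every eigenvalue of $P$ is within
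$$O\big(v^{1/2}\sigma^{1/2}(\log N)^{3/4}+v\,x^{1/2}+R^{1/3}\sigma^{2/3}x^{2/3}+Rx\big)$$
of the spectrum of $P_{\rm free}$.

Apply this to $P=C_0\otimes I+C\otimes H+\sum_iC_i\otimes E_i$, with fixed self-adjoint coefficient matrices, and take $x=4\log n$. Here $\sigma=O(1)$, $v=O(n^{-1/2})$ and $R=O(d^{-1/2})$, so the error is $o(1)$.

Add free semicircular diagonal entries of variance $1/n$ to $H_{\rm free}$, which changes it by $O(n^{-1/2})$ in norm. The result is a standard semicircular element that is free from the diagonal matrices. Together with the $E_i$ it has the joint distribution of $h,e_1,\dots,e_r$ for the weights $|V_i|/n$. Both traces are faithful, so the corresponding spectra agree. Moreover, $h$ depends norm-continuously on the weights. Thus, almost surely, the spectrum of $P$ eventually lies in any given neighborhood of the spectrum of $C_0\otimes1+C\otimes h+\sum_iC_i\otimes e_i$.

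The second result is the linearization trick of Haagerup and Thorbjørnsen [11]. It states that this spectral inclusion, for all choices of coefficient matrices, implies $\limsup\|z(H)\|\le\|z\|$ for every polynomial $z$. For the last assertion, apply the norm bound to $\|z\|-z$. □

For $w=i_0\dots i_j$ define the *walk matrix*
$$B_w(u,v)=\sum H_{u_0u_1}H_{u_1u_2}\cdots H_{u_{j-1}u_j}.$$
The sum is over the sequences with $u_0=u$, $u_j=v$, $u_g\in V_{i_g}$, $u_{g+1}\ne u_g$ and $u_{g+2}\neq u_g$. In particular $B_i=E_i$ and $B_w^{\mathrm T}=B_{\bar w}$.

**Lemma 5.** *Fix a word $w$ with $j=|w|\ge1$, and fix $\epsilon>0$. Whp the following hold.*

*(a) $\|B_w-b_w(H)\|=o(1)$.*

*(b) For every vertex $u$, and every $S$ that is a singleton, a part, or $V$,*
$$\Big|\sum_{v\in S}B_w(u,v)\Big|\le n^\epsilon\max\big\{d^{-j/2},\sqrt{|S|/n}\big\}.$$

*(c) All entries of $B_w$ are at least $-O(d^{j/2}/n)$.*

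*Proof.* (a) Let $B^{[g]}_w$ be defined like $B_w$, with the first factor raised to the power $g$. Put $D_{g,i}=\operatorname{Diag}(H^{\circ g}E_i\mathbf 1)$ and $w'=i_1\dots i_j$. Separating the walks whose second step reverses the first gives
$$E_iH^{\circ g}B_w=B^{[g]}_{iw}+[i=i_1]\Big(D_{g+1,i_0}B_{w'}-[j\ge2,\ i_0=i_2]\,B^{[g+2]}_{w'}\Big).\tag{4}$$
By Lemma 3(b), $D_{2,i}=\pi_iI+o(1)$ in norm. For $g\ge3$ the absolute row sums of $H^{\circ g}$ are $O(d^{-1/2})$, so $H^{\circ g}$ and $D_{g,i}$ have norm $o(1)$. By Lemma 4, $\|H\|=O(1)$.

We prove by induction on the length that (a) holds and that $\|B_w^{[g]}\|=o(1)$ for each $g\ge3$. Both statements are clear for $|w|=1$. The second passes to $iw$ by (4). The first passes to $iw$ by comparing (4), for $g=1$, with (2).

(b) Expand the $2g$th moment of the sum over $2g$-tuples of walks from $u$ to $S$. A tuple contributes only if each of its edges is used at least twice. If it has $e$ distinct edges, its contribution is at most $n^{-e}d^{-(gj-e)}$ in absolute value.

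There are $O(1)$ patterns of coincidences among the vertices of a tuple. Fix one and read the walks in order. Let $y$ be the number of walks that traverse some edge for the first time, so that $e\le jy$.

In each such walk, consider the last step that traverses a new edge. If this step reaches a vertex seen before, there is no choice of vertex. If it reaches a new vertex, then it is the final step, since a nonbacktracking walk can leave a new vertex only along a new edge. That vertex then lies in $S$. Every other new edge allows at most $n$ choices. So the pattern accounts for at most $n^e(|S|/n)^y$ tuples.

With $\eta=\max\{d^{-j},|S|/n\}\le1$, the moment is therefore
$$O\big(\max\eta^{\,y+(gj-e)/j}\big)=O(\eta^g),$$
where the maximum is over patterns. Markov's inequality with a large constant $g$, and a union bound, prove (b).

(c) A negative product contains a negative factor, and such a factor equals $-q/\sqrt d=-O(\sqrt d/n)$. Choose its position, and sum the absolute values of the other $j-1$ factors from the two ends using Lemma 3(b). The total is $O\big((\sqrt d/n)\,d^{(j-1)/2}\big)$. □

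The depth $\ell$ enters through the following consequence.

**Corollary 6.** *Fix $w$ with $j=|w|\ge1$. Whp the following hold.*

*(a) $\|B_w\|_{\max}=o(1)$, and the entries of $B_w\mathbf 1$ are $o(s)$.*

*(b) If $j\le\ell$, then all entries of $B_w$ are at least $-o(1/k)$.*

*(c) If $j\le\ell<\infty$, then $\sum_{v\in S_a}|B_w(u,v)|=o(1)$ for all $u$ and $a$.*

*(d) If $j>\ell$, then $\|B_w\|_{\max}=o(1/s)$.*

*Moreover, for each fixed $z\in\mathcal A$, whp $\frac1n\operatorname{tr}z(H)=\tau(z)+o(1)$.*

*Proof.* Part (a) follows from Lemma 5(b). So does (d), because in that case $\alpha<\min\{j\beta/2,1/2\}$.

For (b), recall that $1/k=s/n$. If $j\beta/2<\alpha$, use Lemma 5(c). Otherwise $\alpha>1/2$ and $j\beta>1$, and Lemma 5(b) bounds the entries by $n^{\epsilon-1/2}=o(s/n)$ for small $\epsilon$.

In (c) we have $\alpha<1/2$. The signed sum is $o(1)$ by Lemma 5(b), and the negative entries contribute $o(s^2/n)=o(1)$ by (b).

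The last assertion follows from (a) and Lemma 5(a), since $\tau(b_w)=0$ for $|w|\ge1$. □

## 4 The matrix lifting relaxation

We identify $D\in\mathbb R^r$ with $\sum_iD_ie_i$. We call $D$ *admissible* if $\tau(z(D-h))\ge0$ for all $z\in\mathcal K_\ell$.

**Lemma 7.** *Let $D$ be admissible and let $\delta>0$. There are self-adjoint elements*
$$N=\sum_{1\le|w|\le\ell}N_wb_w\ \text{ with all }N_w\ge0,\qquad R=\sum_{|w|>\ell}R_wb_w$$
*of $\mathcal A$ such that $D+\delta-h-N-R\succeq0$. If $\ell=\infty$, we may take $N=R=0$.*

*Proof.* Let $\ell=\infty$ and $f\in\mathcal A$, and put $f_+=\sum_w|f_w|b_w$. In the basis $(\delta_w)$, the operators $h$ and $b_w$ have nonnegative entries, and $D$ is diagonal. Hence $f_+f_+^*\in\mathcal K_\infty$, and
$$\langle f\Omega,(h-D)f\Omega\rangle\le\langle f_+\Omega,(h-D)f_+\Omega\rangle=\tau\big(f_+f_+^*(h-D)\big)\le0 .$$
Thus $D-h\succeq0$.

Let $\ell<\infty$. Let $\mathcal S$ be the finite-dimensional space of self-adjoint combinations of the $b_w$ with $|w|\le\ell$. Let $\Pi$ be the orthogonal projection that deletes the longer words. Consider the convex cone
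$$\mathcal C=\{\Pi g+N:\ g\in\mathcal A,\ g\succeq0,\ N\text{ as in the statement}\}\subseteq\mathcal S.$$
Suppose that $z\in\mathcal S$ lies in its dual cone. Testing against $\Pi(ff^*)$ shows that $z\succeq0$. Testing against $e_i$ and $b_w+b_{\bar w}$ shows that all $z_w\ge0$. So $z\in\mathcal K_\ell$.

By admissibility and the bipolar theorem, $D-h$ lies in the closure of $\mathcal C$. The identity is an interior point of $\mathcal C$, so $D+\delta-h=\Pi g+N$ for some $g$ and $N$ as above. Take $R=\Pi g-g$. □

For $Y\in\mathcal M$ we measure the loss inside part $a$ by
$$x_a=\frac1{m_a^2}\sum_{u,v\in S_a}(1-Y_{uv})\in[0,1].$$

**Proposition 8.** *Let $D$ be admissible. Whp every $Y\in\mathcal M$ satisfies*
$$\langle A,Y-Y_0\rangle\le\sqrt d\,\sum_a\big(D_{i(a)}-\sigma_a+o(1)\big)m_ax_a .$$
*If all $x_a$ vanish, then $Y=Y_0$.*

*Proof.* Put $U=Y-Y_0$. Its entries are nonpositive inside parts and nonnegative between parts, and they sum to zero. Hence $\|U\|_1=2\sum_am_a^2x_a$, which proves the last assertion.

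Let $P$ be the projection onto the vectors that sum to zero on every part, and put $Z=PYP=PUP\succeq0$. The diagonal block of $Z$ on $S_a$ has trace $m_ax_a$. In particular,
$$\|U\|_1=O(s\operatorname{tr}Z).$$
For symmetric $M$, the entries of $M-PMP$ are at most $3\varrho(M)/m_k$ in absolute value. Therefore
$$|\langle M,U\rangle-\langle M,Z\rangle|=|\langle M-PMP,U\rangle|=O(\varrho(M)\operatorname{tr}Z).\tag{5}$$
By (3), (5) and Lemma 3(a),
$$\frac{\langle A,U\rangle}{\sqrt d}=-\sum_a\sigma_am_ax_a+\langle H,Z\rangle+o(\operatorname{tr}Z).\tag{6}$$

Fix $\delta>0$ and take $N,R$ from Lemma 7. Put $\hat N=\sum N_wB_w$ and $\hat R=\sum R_wB_w$. Lemmas 4 and 5(a) give
$$\langle H,Z\rangle\le\sum_a(D_{i(a)}+\delta)m_ax_a-\langle\hat N,Z\rangle-\langle\hat R,Z\rangle+o(\operatorname{tr}Z).\tag{7}$$
It remains to control the terms with $\hat N$ and $\hat R$, which are present only when $\ell<\infty$.

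By Corollary 6(d), $\|\hat R\|_{\max}=o(1/s)$. Hence $\varrho(\hat R)=o(1)$ and $\langle\hat R,U\rangle=o(\operatorname{tr}Z)$. By (5), $\langle\hat R,Z\rangle=o(\operatorname{tr}Z)$.

By Corollary 6(c) and (5), $\langle\hat N,Z\rangle=\langle\hat N,U\rangle+o(\operatorname{tr}Z)$. Between parts we have $U_{uv}\ge0$. There Corollary 6(b) gives $\hat N_{uv}\ge-o(1/k)\ge-o(1/s)$, since $\alpha<1/2$. These entries contribute at least $-o(\operatorname{tr}Z)$.

For the entries inside parts, write $Y$ as the Gram matrix of unit vectors $y_u$, and let $\bar y_a$ be their mean on $S_a$. For $u,v\in S_a$,
$$|U_{uv}|=\tfrac12\|y_u-y_v\|^2\le\|y_u-\bar y_a\|^2+\|y_v-\bar y_a\|^2=Z_{uu}+Z_{vv}.$$
By Corollary 6(c), these entries contribute $o(\operatorname{tr}Z)$ in absolute value. Thus $\langle\hat N,Z\rangle\ge-o(\operatorname{tr}Z)$.

Since $\delta$ was arbitrary, (6) and (7) prove the proposition. □

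## 5 The vector lifting relaxation

We now show that knowing the individual sizes does not help. We first dissolve a random collection of planted parts, which gives a true distribution on feasible partitions. We then reshape the covariance of this distribution so that it aligns with $H$.

**Proposition 9.** *Let $z\in\mathcal K_\ell$ with $0<z_i\le1$ for all $i$, and let $0<\lambda<1$. Whp there is $Y\in\mathcal V^+$ with*
$$\frac{\langle A,Y-Y_0\rangle}{\sqrt d}\ge\lambda n\,\tau(zh)-\sum_a\sigma_am_az_{i(a)}-o(n).$$

*Proof.* Put $\varepsilon_a=z_{i(a)}$. Let $\varepsilon\in\mathbb R^n$ be the vector with entry $\varepsilon_a$ on $S_a$. Put $\eta=\min_iz_i$ and $\mu=\mathbf 1^{\mathrm T}\varepsilon\ge\eta n$.

*Step 1: a distribution on partitions.* Include each label $a$ in a set $\mathcal I$ independently with probability $\varepsilon_a$. Let $n_{\mathcal I}=\sum_{a\in\mathcal I}m_a$. Repartition $\bigcup_{a\in\mathcal I}S_a$ uniformly at random into parts with the labels and sizes in $\mathcal I$, and leave the other parts unchanged.

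Let $\mathbf Y_1$ be the second moment matrix of $(1,\operatorname{vec}X)$, and let $Y_1=\mathbb E\,XX^{\mathrm T}$. Then $\mathbf Y_1$ satisfies (1).

Write $\Gamma_{aa'}$ and $\Gamma_{uv}$ for the Laplacian matrix of a single edge, of order $k$ and $n$ respectively. The usual formula for sampling without replacement gives
$$\operatorname{Cov}(\operatorname{vec}X\mid\mathcal I)=\sum_{a<a'}\ \sum_{u<v}\frac{m_am_{a'}}{n_{\mathcal I}^2(n_{\mathcal I}-1)}\,\Gamma_{aa'}\otimes\Gamma_{uv}.$$
The sums run over the dissolved labels and vertices.

A given term is present with probability at least $\varepsilon_a\varepsilon_{a'}\varepsilon_u\varepsilon_v$. Conditionally on its presence, $\mathbb E\,n_{\mathcal I}\le\mu+4m_1$. Jensen's inequality for $n_{\mathcal I}^{-3}$ therefore yields
$$\mathbf Y_1\succeq0\oplus\gamma\,C\otimes K,\qquad\gamma=\Big(\frac{\mu}{\mu+4m_1}\Big)^3=1-o(1),\tag{8}$$
where
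$$\nu_a=\frac{\varepsilon_am_a}{\mu},\qquad C=\operatorname{Diag}(\nu)-\nu\nu^{\mathrm T},\qquad K=\operatorname{Diag}(\varepsilon)-\frac{\varepsilon\varepsilon^{\mathrm T}}{\mu}.$$
Note that $C\succeq0$, $C\mathbf 1=0$ and $\operatorname{tr}C=1-o(1)$. With $P_0=I-J/n$ we also have $K\succeq\eta P_0$.

For $u\ne v$ and any labels $a,a'$, the same event shows that
$$Y_1^{(aa')}(u,v)\ge\eta^4\,\frac{m_a(m_{a'}-1)}{n^2},\tag{9}$$
which is at least a constant multiple of $1/k^2$.

*Step 2: the perturbation.* Put $W=\sum_{|w|\ge1}z_wB_w$. By Lemmas 4 and 5(a),
$$\operatorname{Diag}(\varepsilon)+W\succeq-o(1)I,\qquad \|W\|=O(1).$$
Let $Q=I-\varepsilon\mathbf 1^{\mathrm T}/\mu$. Then $Q^{\mathrm T}\mathbf 1=0$, $\ \|Q\|=O(1)$ and $Q\operatorname{Diag}(\varepsilon)Q^{\mathrm T}=K$. By Corollary 6(a), the entries of $QWQ^{\mathrm T}-W$ are $o(s/n)=o(1/k)$, and the diagonal entries of $QWQ^{\mathrm T}$ are $o(1)$.

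The $u$th diagonal entry of $P_0\operatorname{Diag}(g)P_0$ is $(1-2/n)g_u+\mathbf 1^{\mathrm T}g/n^2$. Hence there is a vector $g$ with entries $o(1)$ such that
$$\Delta=QWQ^{\mathrm T}-P_0\operatorname{Diag}(g)P_0$$
has zero diagonal. The off-diagonal entries of $P_0\operatorname{Diag}(g)P_0$ are $o(1/n)$. Using Corollary 6(a) and (b), we obtain
$$\Delta\mathbf 1=0,\qquad\operatorname{diag}(\Delta)=0,\qquad K+\Delta\succeq-o(1)P_0,\qquad-o(1/k)\le\Delta_{uv}\le o(1).\tag{10}$$
Define
$$\mathbf Y=\mathbf Y_1+(0\oplus\lambda\,C\otimes\Delta),\qquad Y=\sum_aY^{(aa)}=Y_1+\lambda'\Delta,\qquad\lambda'=\lambda\operatorname{tr}C.$$

*Step 3: feasibility.* The equality constraints in (1) are preserved, because $C\mathbf 1=0$, $\Delta\mathbf 1=0$ and $\operatorname{diag}(\Delta)=0$. By (10),
$$\gamma K+\lambda\Delta=(\gamma-\lambda)K+\lambda(K+\Delta)\succeq\big((\gamma-\lambda)\eta-o(1)\big)P_0\succeq0.$$
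Together with (8), this gives $\mathbf Y\succeq0$.

We have $0\le C_{aa}=O(1/k)$, and $0\le-C_{aa'}=O(1/k^2)$ for $a\ne a'$. By (10), every entry of $C\otimes\Delta$ is thus at least $-o(1/k^2)$. Entries with $u=v$ are unchanged, so (9) gives $\mathbf Y\ge0$. Hence $Y\in\mathcal V$.

By (9) and (10), all off-diagonal entries of $Y$ are at least a constant multiple of $1/k$. The left side of an independent set inequality is therefore of order at least $k$, and these inequalities hold.

Next let $T\subseteq V$ with $|T|\le t$. With probability bounded away from zero, all parts that meet $T$ are dissolved and $|\mathcal I|\ge\eta k/2$. Consequently, the random partition of Step 1 separates all vertices of $T$ with probability bounded away from zero. For each pair $u,v\in T$, it joins exactly this pair within $T$ with probability at least a constant multiple of $1/k$.

For each pair, move the signed mass $\lambda'\Delta_{uv}$ from the first of these outcomes to the second. By (10), the result is again a probability distribution on restrictions of feasible partitions to $T$. Its mean partition matrix is $Y_{T,T}$. So $Y$ satisfies every valid inequality supported on $T$, and $Y\in\mathcal V^+$.

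*Step 4: the objective value.* We use (3) and $\langle J,Y-Y_0\rangle=0$. Inside $S_a$ we have $Y_{uv}\ge1-\varepsilon_a-o(1)$. Therefore
$$\frac{p-q}{\sqrt d}\langle Y_0,Y-Y_0\rangle\ge-\sum_a\sigma_am_a\varepsilon_a-o(n).$$

Off the diagonal, $Y_1-Y_0$ is constant on each block $S_a\times S_{a'}$. For $a=a'$ the constant has absolute value at most $1$. For $a\ne a'$ it lies between $0$ and $\mathbb E[m_1/n_{\mathcal I}\mid a,a'\in\mathcal I]=O(1/k)$. Hence
$$|\langle\tilde H,Y_1-Y_0\rangle|=O\big(n(\varrho(\tilde H)+d^{-1/2})\big)=o(n).$$

Finally, $\Delta-W$ is the sum of a matrix of bounded rank and bounded norm and a matrix of norm $o(1)$. By Lemma 3(a), Lemma 5(a), Corollary 6 and $\tau(he_i)=0$,
$$\langle\tilde H,\Delta\rangle=\langle H,W\rangle+o(n)=n\,\tau(zh)+o(n).$$
Since $\lambda'\to\lambda$, the proposition follows. □

*Proof of Theorem 2.* We establish two one-sided statements.

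First suppose that $\sigma_a\ge\theta_{i(a)}-o(1)$ for all $a$. The constraints $z_i\le1$ in the definition of $\Phi_\ell$ hold strictly at $z=0$. Lagrange duality gives multipliers $\xi_i\ge0$ with
$$F_\theta(z)+\sum_i\pi_i\xi_i(1-z_i)\le\Phi_\ell(\theta)\qquad\text{for all }z\in\mathcal K_\ell.$$
Because $\mathcal K_\ell$ is a cone, $D=\theta+\xi$ is admissible and $\sum_i\pi_i\xi_i\le\Phi_\ell(\theta)$. Proposition 8 and Lemma 3(c) give
$$\operatorname{gap}(\mathcal M)\le\big(\tfrac12\Phi_\ell(\theta)+o(1)\big)n\sqrt d.\tag{11}$$

Next suppose that $\sigma_a\le\theta_{i(a)}+o(1)$ for all $a$. Take a nearly optimal $z$ for $\Phi_\ell(\theta)$, and mix in a small multiple of the identity so that all $z_i>0$. Proposition 9 with $\lambda$ close to $1$, together with Lemma 3(c), gives
$$\operatorname{gap}(\mathcal V^+)\ge\big(\tfrac12\Phi_\ell(\theta)-o(1)\big)n\sqrt d.\tag{12}$$
These two inequalities prove (i).

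For (ii), the vector $D=\theta+\Lambda_\ell(\theta)\mathbf 1$ is admissible by the definition of $\Lambda_\ell$. If $\Lambda_\ell(\theta)<0$, then Proposition 8 shows that $\langle A,Y-Y_0\rangle<0$ for all $Y\in\mathcal M\setminus\{Y_0\}$. □

*Proof of Theorem 1.* Fix $r$. Divide the parts, in order of size, into $r$ consecutive classes with $(1/r+o(1))n$ vertices each. Every subsequence has a further subsequence along which the smallest and largest $\sigma_a$ in class $i$ converge, say to $\theta_i^-$ and $\theta_i^+$.

Apply (11) with $\theta^-$ and (12) with $\theta^+$. Since the classes are consecutive,
$$\Phi_\ell(\theta^-)-\Phi_\ell(\theta^+)\le\frac1r\sum_i(\theta_i^+-\theta_i^-)\le\frac{\limsup\sigma_1}{r}.$$
As $r$ is arbitrary, the theorem follows. □

## 6 The equipartition problem and Erdős–Rényi graphs

In both of these cases we may take $r=1$. Let $U_j$ be the Chebyshev polynomials defined by $U_j(2\cos\varphi)=\sin((j+1)\varphi)/\sin\varphi$. Define $\vartheta_\infty=2$ and
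$$\vartheta_{2j}=2\cos\frac{\pi}{j+2},\qquad\vartheta_{2j+1}=\text{the largest zero of }\ (j+2)U_{j+2}+(j+3)U_{j+1}.$$
Thus $\vartheta_1=\frac12$, $\vartheta_2=1$, $\vartheta_3=\frac{1+\sqrt7}3$ and $\vartheta_4=\sqrt2$.

**Theorem 10.** *Assume (A1) and (A2), and let $\mathcal V^+\subseteq\mathcal R\subseteq\mathcal M$.*

*(i) If $p=q$, then whp $\operatorname{gap}(\mathcal R)=(\frac12\vartheta_\ell+o(1))n\sqrt d$. The sizes need not be equal.*

*(ii) If all sizes are equal and $(p-q)s/\sqrt d\to\theta$, then whp*
$$\operatorname{gap}(\mathcal R)=\big(\tfrac12\max\{\vartheta_\ell-\theta,0\}+o(1)\big)n\sqrt d.$$
*If $\theta>\vartheta_\ell$, then whp $Y_0$ is the unique optimal solution.*

*Proof.* For $r=1$, (2) gives $b_w=U_{|w|}(h)$, and $h$ has the semicircle law on $[-2,2]$. So $\mathcal K_\ell$ consists of the polynomials of degree at most $\ell$ that are nonnegative on $[-2,2]$ and have nonnegative coefficients in the basis $(U_j)$. By Theorem 2, it suffices to show that
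$$\sup_{0\ne f\in\mathcal K_\ell}\frac{\tau(hf(h))}{\tau(f(h))}=\vartheta_\ell.\tag{13}$$
We use the classical quadrature formulas [19], and the fact that products of the $U_j$ have nonnegative coefficients in this basis. The case $\ell=\infty$ follows from the finite cases and $\|h\|=2$.

Let $\ell=2j$ and $\vartheta=\vartheta_\ell$. Gauss quadrature at the zeros of $U_{j+1}$ has positive weights and is exact up to degree $\ell+1$. Its largest node is $\vartheta$, which proves the upper bound in (13).

The polynomial $\Psi(x)=\sum_{i\le j}U_i(\vartheta)U_i(x)$ has positive coefficients. By the Christoffel–Darboux formula it vanishes at all nodes except $\vartheta$. So $f=\Psi^2$ lies in $\mathcal K_\ell$ and attains the bound.

Let $\ell=2j+1$ and $\vartheta=\vartheta_\ell$. The zeros of $(j+2)U_{j+2}+(j+3)U_{j+1}$ interlace with those of $U_{j+1}$, and the smallest is $-2$. They are the nodes of the Gauss–Radau formula, which has positive weights and is exact up to degree $\ell+1$. A sign check gives $\vartheta=2\cos\varphi$ with $\pi/(j+3)<\varphi<\pi/(j+2)$. All nodes thus lie in $[-2,2]$, and the upper bound follows as before.

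Now $\Psi(x)=\sum_{i\le j+1}U_i(\vartheta)U_i(x)$ has positive coefficients and vanishes at all nodes except $\vartheta$. Hence $f=\Psi^2/(x+2)$ is a polynomial of degree $\ell$, is nonnegative on $[-2,2]$, and attains the bound. It remains to check that $\Psi/(x+2)$ has nonnegative coefficients. Put
$$\zeta_i=\frac{1}{(2+\vartheta)\sin\varphi}\Big(\sin((i+1)\varphi)+(-1)^{j-i}\,\frac{i+1}{j+2}\,\sin((j+2)\varphi)\Big).$$
Then $\zeta_{-1}=\zeta_{j+1}=\zeta_{j+2}=0$, where the last equality is the equation that defines $\vartheta$. Also $\zeta_{i-1}+2\zeta_i+\zeta_{i+1}=U_i(\vartheta)$. Therefore $\Psi/(x+2)=\sum_{i\le j}\zeta_iU_i$. Since $\sin y/y$ decreases on $(0,\pi)$, we have $\zeta_i\ge0$ for $0\le i\le j$. □

The steps have a simple explanation. A term $U_j(h)$ of the solution places entries of size $d^{-j/2}$ on about $d^j$ pairs in each row. It therefore uses a row mass of about $d^{j/2}$. The size constraint, together with $Y\ge0$, allows only mass $s$. When $s\gg\sqrt n$ this restriction disappears, because the entries contributed by long walks are then small compared with $1/k$.

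## 7 Unequal sizes with fewer than $\sqrt n$ parts

**Theorem 11.** *In the setting of Theorem 2, let $\alpha>\frac12$ and $\theta_{\min}=\min_i\theta_i$. Then*
$$\Phi_\infty(\theta)=\max_{\varepsilon\in[0,1]^r}\Big\{2\Big(\sum_i\pi_i\varepsilon_i\Big)^{1/2}\sum_i\pi_i\sqrt{\varepsilon_i}-\sum_i\pi_i\theta_i\varepsilon_i\Big\},$$
$$\Lambda_\infty(\theta)=\min_{y<\theta_{\min}}\Big\{\sum_i\frac{\pi_i}{\theta_i-y}-y\Big\}.$$

*Proof.* Let $0\ne\varepsilon\in\mathbb R^r_+$ and $\bar\varepsilon=\sum_i\pi_i\varepsilon_i$. We claim that
$$\sup\{\tau(zh):z\in\mathcal K_\infty,\ z_i=\varepsilon_i\ \forall i\}=2\sqrt{\bar\varepsilon}\,\sum_i\pi_i\sqrt{\varepsilon_i}.\tag{14}$$

For $x=\sum_ix_ie_i$ with all $x_i>0$, we have $c^*xc=\sum_i\pi_ix_i$. Hence
$$0\preceq(x^{1/2}c-x^{-1/2})^*(x^{1/2}c-x^{-1/2})=\sum_i\pi_ix_i+x^{-1}-h.$$
Pair this with $z$ and let $x_i\to\sqrt{\varepsilon_i/\bar\varepsilon}$. This gives the upper bound in (14).

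For the lower bound take $x_i=\sqrt{\varepsilon_i/\bar\varepsilon}$, so that $\sum_i\pi_ix_i^2=1$. The vectors $\phi_j=(xc)^jx\Omega$ are orthonormal and have nonnegative coordinates. They satisfy $\|e_i\phi_j\|^2=\pi_ix_i^2$ and $\langle\phi_{j+1},h\phi_j\rangle=\sum_i\pi_ix_i$.

Choose $f\in\mathcal A$ with $f\Omega=L^{-1/2}\sum_{j<L}\phi_j$, and put $z=\bar\varepsilon ff^*$. Then $z\in\mathcal K_\infty$, $\ z_i=\varepsilon_i$, and
$$\tau(zh)=2(1-1/L)\,\bar\varepsilon\sum_i\pi_ix_i.$$
Letting $L\to\infty$ proves (14), and with it the formula for $\Phi_\infty$.

By (14), $\Lambda_\infty(\theta)$ is the maximum of $\sum_i\pi_i(2x_i-\theta_ix_i^2)$ over $x\ge0$ with $\sum_i\pi_ix_i^2=1$. For $y<\theta_{\min}$ this expression equals
$$\sum_i\pi_i\big(2x_i-(\theta_i-y)x_i^2\big)-y\ \le\ \sum_i\frac{\pi_i}{\theta_i-y}-y .$$
Equality holds for $x_i=1/(\theta_i-y)$, where $y$ is chosen so that $\sum_i\pi_ix_i^2=1$. □

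The norm of the noise is $2$ on this scale, but tightness does not require $\theta_{\min}>2$. Suppose that most vertices lie in parts with signal $\theta_2>2$, and a sufficiently small positive fraction lie in parts with signal $\theta_1$. By Theorem 11, the relaxation $\mathcal M$ is tight whp as soon as $\theta_1>\frac12\big(\theta_2-\sqrt{\theta_2^2-4}\big)$. This is about $1/\theta_2$ when $\theta_2$ is large.

## 8 Conclusion

Under (A1) and (A2), the relaxation of order $n$ captures, to leading order, everything that vector lifting achieves on random and planted graphs. Neither the individual part sizes nor the additional inequalities considered here change the leading term of the gap or the threshold for tightness. The gap constant on Erdős–Rényi graphs is independent of the density when there are polynomially fewer than $\sqrt n$ parts. With polynomially more parts it depends on the density through a staircase.

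Our results are asymptotic, and they do not cover $k=O(\log n)$, unbounded size ratios, subpolynomial degrees or the borderline exponents between the steps. For planted graphs with unequal sizes and finite depth, we characterize the limit by the program of Section 2.3 but have no closed formula. It would be interesting to know whether the two liftings separate at the borderline exponents, where the row sums of the solution become a binding constraint.

## References

[1] N. Agarwal, A.S. Bandeira, K. Koiliaris, and A. Kolla. Multisection in the stochastic block model using semidefinite programming. arXiv:1507.02323, 2015.

[2] J. Banks, R. Kleinberg, and C. Moore. The Lovász theta function for random regular graphs and community detection in the hard regime. *SIAM J. Comput.*, 48, 2019.

[3] J. Banks, S. Mohanty, and P. Raghavendra. Local statistics, semidefinite programming, and community detection. *Proc. SODA*, 2021.

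[4] A.S. Bandeira, M.T. Boedihardjo, and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 234, 2023.

[5] T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.*, 34, 2024. The theorem number refers to arXiv:2201.05142 and may differ between versions.

[6] Y. Chen and J. Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *J. Mach. Learn. Res.*, 17, 2016.

[7] B. Chin, E. Mossel, Y. Sohn, and A.S. Wein. Stochastic block models with many communities and the Kesten–Stigum bound. *Proc. COLT*, 2025.

[8] A. Coja-Oghlan, C. Moore, and V. Sanwalani. MAX k-CUT and approximating the chromatic number of random graphs. *Random Structures Algorithms*, 28, 2006.

[9] A. Frieze and M. Jerrum. Improved approximation algorithms for MAX k-CUT and MAX BISECTION. *Algorithmica*, 18:67–81, 1997.

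[10] S. Guo, E.X. Fang, and J. Lu. Tightness and error exponents of SDP with logarithmically many communities. arXiv:2610.09303, 2026.

[11] U. Haagerup and S. Thorbjørnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Ann. of Math.*, 162:711–775, 2005.

[12] B. Hajek, Y. Wu, and J. Xu. Achieving exact cluster recovery threshold via semidefinite programming: extensions. arXiv:1502.07738, 2015.

[13] B. Hajek, Y. Wu, and J. Xu. Semidefinite programs for exact recovery of a hidden community. arXiv:1602.06410, 2016.

[14] S.E. Karisch and F. Rendl. Semidefinite programming and graph equipartition. In *Topics in Semidefinite and Interior-Point Methods*, Fields Inst. Commun. 18, AMS, 1998.

[15] A. Montanari and S. Sen. Semidefinite programs on sparse random graphs and their application to community detection. arXiv:1504.05910, 2015.

[16] A. Perry and A.S. Wein. A semidefinite program for unbalanced multisection in the stochastic block model. arXiv:1507.05605, 2015.

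[17] A. Potechin and J. Xu. Sharp Lovász-theta bounds on random graphs. arXiv:2609.30064, 2026.

[18] R. Sotirov. An efficient semidefinite programming relaxation for the graph partition problem. *INFORMS J. Comput.*, 26:16–30, 2014. Theorem numbers refer to the preprint of August 2012.

[19] G. Szegő. *Orthogonal Polynomials*, 4th edition. AMS, 1975.

[20] D. Voiculescu, K. Dykema, and A. Nica. *Free Random Variables*. AMS, 1992.

[21] H. Wolkowicz and Q. Zhao. Semidefinite programming relaxations for the graph partitioning problem. *Discrete Appl. Math.*, 96/97:461–479, 1999.
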